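# Topology of the set of stable semi-infinite vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A semi-infinite vector optimization problem with continuous data on a compact metric space Ω is called stable if it is feasible and the Pareto solution map is continuous at it under uniform perturbations of the objective and the constraints. We ask whether stable problems can be deformed into one another without loss of stability. For one objective, the set of stable problems has the homotopy type of Ω. For two or more objectives, we prove that it is an absolute retract if and only if Ω is connected and locally connected. It is then contractible, and it is homeomorphic to ℓ² when the compact metric index set is infinite. We also show that, with three or more objectives, every nonempty compact subset of Ω is the Pareto solution set of a stable problem. If Ω is a convex body in ℝⁿ with n ≥ 2, two objectives do not suffice for this, and the problem can be chosen to depend continuously on the set exactly when there are at least n + 1 objectives.

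**Mathematics Subject Classification** 49K40 · 90C29 · 90C31 · 90C34 · 54C55

**Keywords** Stability · Semi-infinite vector optimization · Pareto solution map · Absolute retract · Irreducible map

## 1 Introduction

Let Ω and T be nonempty compact metric spaces. Write $C[X,\mathbb R^k]$ for the space of continuous maps $X\to\mathbb R^k$ with the maximum norm, and give
$$P:=C[\Omega,\mathbb R^s]\times C[\Omega\times T,\mathbb R^m]\times C[T,\mathbb R^m]$$
the sum norm. Each $p=(f,g,b)\in P$ defines the problem
$$(\mathrm{SVO})_p:\qquad \min\nolimits_{\mathbb R^s_+} f(x)\quad\text{subject to}\quad x\in C(p),$$
where $C(p):=\{x\in\Omega\mid g(x,t)-b(t)\in-\mathbb R^m_+\ \ \forall t\in T\}$. Its set of Pareto solutions is denoted by $\mathcal S(p)$. We call $p$ *stable* if $C(p)\ne\emptyset$ and $\mathcal S$ is both upper and lower semicontinuous at $p$. The stable problems form a subset Σ of $P$.

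Semicontinuity of solution maps under functional perturbations was studied by Yu [23], Chen and Craven [4], Xiang and Zhou [22], and Xiang and Yin [21]. The work closest to ours is that of Chuong, Huy and Yao [5]. They gave necessary conditions for each semicontinuity of $\mathcal S$ and proved them sufficient when $C$ is lower semicontinuous. Later work includes well-posedness under weaker assumptions [16]. Other results describe typical problems in the sense of Baire category [17, 23, 24], or the topology of the solution set of one problem [13, 14]. To our knowledge, the global topology of Σ has not been determined. Category arguments do not address it, since a residual set may be totally disconnected.

This paper answers the following question. *Can any two stable problems be joined by a path of stable problems, and can every family of stable problems be contracted within Σ?*

For $s=1$ the answer is elementary: Σ has the homotopy type of Ω (Proposition 4.3). For $s\ge2$ and Ω connected and locally connected, we show that all obstructions disappear. The set Σ is an absolute retract, and it is homeomorphic to ℓ² if $T$ is infinite. The hypothesis on Ω is also necessary for these conclusions (Theorem 4.2).

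This is not a consequence of general position, because some paths in $P$ cannot be approximated by stable paths (Example 4.4). It depends on a particular feature of [5, Theorem 4.1]: the condition found there is weaker than injectivity of $f$ on $\mathcal S(p)$. If injectivity is imposed, the obstructions return for $s=2$ (Example 4.5). The same feature allows a compact set of any dimension to be the Pareto solution set of a stable problem with three objectives (Theorem 5.1). All these results concern continuous data. Our constructions do not preserve smoothness or convexity.

The idea of studying a solution map through its graph comes from equilibrium theory [12]. Approximating compact sets by finite sets and by unions of small balls is a standard method in hyperspace theory [6, 7]. We also use the scalarization of [9] and a cone dilation as in [10].

Section 2 collects definitions and cited results. Section 3 describes the graph of $\mathcal S$ over Σ. Section 4 determines the topology of Σ, and Sect. 5 the range of $\mathcal S$ on Σ.

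## 2 Preliminaries

We write $e=(1,\dots,1)$ in any dimension and $a^\pm=\max\{\pm a,0\}$. For vectors, $u\le v$ and $u<v$ are meant in every coordinate. Open and closed balls of $(\Omega,d)$ are $B(x,r)$ and $\bar B(x,r)$. The nonempty compact subsets of Ω, with the Hausdorff metric $d_H$, form the space $\mathcal K$.

**Definition 2.1** Let $x\in C(p)$.

(i) $x\in\mathcal S(p)$ if no $y\in C(p)$ satisfies $f(y)\le f(x)$ and $f(y)\neq f(x)$.

(ii) $x\in\mathcal S^w(p)$ if no $y\in C(p)$ satisfies $f(y)<f(x)$.

The map $\mathcal S$ is *upper semicontinuous* (usc) at $p$ if, for each open $V$, the inclusion $\mathcal S(p)\subset V$ persists near $p$. It is *lower semicontinuous* (lsc) at $p$ if the relation $\mathcal S(p)\cap V\ne\emptyset$ persists near $p$.

Minimizing $\sum_jf_j$ over $\{y\in C(p)\mid f(y)\le f(x)\}$ shows that
$$\forall x\in C(p)\ \ \exists y\in\mathcal S(p):\quad f(y)\le f(x).\tag{2.1}$$

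**Theorem 2.2** [5, Theorems 5.1 and 4.1]

(i) *If $\mathcal S$ is usc at $p$, then $\mathcal S(p)=\mathcal S^w(p)$.*

(ii) *If $\mathcal S$ is lsc at $p$, then every open set $V$ meeting $\mathcal S(p)$ contains some $\bar x\in\mathcal S(p)$ with $f^{-1}(f(\bar x))\cap C(p)\subset V$.*

Since $\mathcal S^w(p)$ is closed, $\mathcal S$ restricts to a continuous map $\Sigma\to\mathcal K$.

**Definition 2.3** Let $Y$ be a metric space and $I=[0,1]$.

(i) $Y$ is an *absolute retract* (AR) if every continuous map into $Y$ from a closed subset of a metric space extends continuously to that whole space.

(ii) A closed set $Z\subset Y$ is a *Z-set* if, for all $k$, every continuous map $I^k\to Y$ is a uniform limit of continuous maps $I^k\to Y\setminus Z$.

(iii) A set $D\subset Y$ is *homotopy dense* if there is a continuous $H:Y\times I\to Y$ with $H(y,0)=y$ and $H(y,\lambda)\in D$ for all $y$ and all $\lambda>0$.

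Nonempty convex subsets of Banach spaces are ARs [8]. Retracts and finite products of ARs are ARs, and ARs are contractible and locally contractible. A *Peano continuum* is a connected, locally connected compact metric space. We need four further facts.

- **(F1)** A Peano continuum Ω has a compatible geodesic metric [2, 15], and its hyperspace $\mathcal K$ is an AR [20].
- **(F2)** For a simplex of dimension at least 2, there is a $d_H$-continuous map π from the simplex to the nonempty finite subsets of its boundary such that $\pi(\xi)=\{\xi\}$ on the boundary [6].
- **(F3)** In a separable, completely metrizable AR, the complement of a countable union of Z-sets is homotopy dense [19, Sects. 2–3]; see also [1, Chap. 1].
- **(F4)** The product of a separable, completely metrizable AR and an infinite-dimensional separable Banach space is homeomorphic to ℓ² [11, 18].

The next lemma is known from [6]. We include the short argument.

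**Lemma 2.4** *If $d$ is geodesic, every continuous map $\xi\mapsto K_\xi$ from $I^k$ to $\mathcal K$ is a uniform limit of continuous maps $\xi\mapsto F_\xi$ whose values are finite sets.*

*Proof* Triangulate $I^k$ so that $K_\xi$ varies by less than ε on each simplex. For each vertex $v$ choose a finite set $F_v$ with $d_H(F_v,K_v)<\varepsilon$. For an edge $[v,w]$, join by a geodesic every pair $x\in F_v$, $y\in F_w$ with $d(x,y)<3\varepsilon$. Let $F_{(1-\tau)v+\tau w}$ consist of the points at fraction τ of these geodesics. Extend over the higher simplices inductively by $F_\xi:=\bigcup_{\xi'\in\pi(\xi)}F_{\xi'}$.

Each $F_\xi$ is then a finite union of sets $F_{\xi'}$, with $\xi'$ on the edges of a simplex containing ξ. Each of these sets is within $5\varepsilon$ of $K_\xi$, and hence so is their union. □

## 3 The graph of the Pareto solution map

The set Σ is homeomorphic to the graph
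$$\Gamma:=\{(p,\mathcal S(p))\mid p\in\Sigma\}\subset P\times\mathcal K.$$
For $(p,K)\in P\times\mathcal K$ and $x\in\Omega$ put
$$G(x):=\max_{t\in T}\max_{j}\,(g_j(x,t)-b_j(t)),\qquad \Delta(x):=\max_{y\in K}\min_j\,(f_j(x)-f_j(y)),$$
and $\theta:=\max\{G,\Delta\}$. These three elements of $C[\Omega,\mathbb R]$ depend continuously on $(p,K)$. We have $C(p)=\{G\le0\}$ and
$$\Delta(x)=\max\{\tau\mid f(x)-\tau e\in f(K)+\mathbb R^s_+\}.$$
Thus $\Delta\ge0$ on $K$, and $\Delta(x)>0$ means that $f(y)<f(x)$ for some $y\in K$.

For $\alpha,\beta\in C[\Omega,\mathbb R]$ write $p+[\alpha,\beta]:=(f+\alpha e,\,g+\beta e,\,b)$. This operation replaces $G$ by $G+\beta$. It replaces Δ by $\Delta+\alpha$ whenever it leaves $f(K)+\mathbb R^s_+$ unchanged, in particular when $\alpha=0$ on $K$.

We first put the criteria of [5] in a form that does not require $C$ to be lsc.

**Proposition 3.1** *A pair $(p,K)\in P\times\mathcal K$ belongs to Γ if and only if*

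(a) *$\theta=0$ on $K$ and $\theta>0$ on $\Omega\setminus K$;*

(b) *$K\subset\operatorname{cl}\{G<0\}$;*

(c) *$x,y\in K$ and $f(y)\le f(x)$ imply $f(y)=f(x)$;*

(d) *every open set $V$ meeting $K$ contains some $x\in K$ such that $f(y)\not\le f(x)$ for all $y\in K\setminus V$.*

*Proof* Let $p\in\Sigma$ and $K=\mathcal S(p)=\mathcal S^w(p)$. On $K$ we have $G\le0$ and $\Delta=0$. A point outside $K$ is infeasible or, by (2.1), strictly dominated by a point of $K$. This gives (a). Lower semicontinuity along $(f,g,b-\varepsilon e)$, $\varepsilon\downarrow0$, gives (b). Condition (c) holds by definition, and (d) follows from (c) and Theorem 2.2(ii).

Conversely, assume (a)–(d). By (a), $K\subset C(p)$. Moreover, every feasible point outside $K$ is strictly dominated by a point of $K$, while no point of $K$ is. Hence
$$x\in K,\quad y\in C(p),\quad f(y)\le f(x)\quad\Longrightarrow\quad y\in K,\tag{3.1}$$
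and (c) yields $\mathcal S(p)=K$.

Let $p^i=(f^i,g^i,b^i)\to p$. Cluster points of sequences $x^i\in C(p^i)$ lie in $C(p)$. By (b), each point of $K$ is the limit of a sequence $z^i$ with $z^i\in C(p^i)$ for large $i$.

Suppose that $x^i\in\mathcal S(p^i)$ and $x^i\to x\notin K$. Choose $z\in K$ with $f(z)<f(x)$, and feasible points $z^i\to z$. Then $f^i(z^i)<f^i(x^i)$ for large $i$, which is impossible. As Ω is compact, $\mathcal S$ is usc at $p$.

Now let $V$ be an open set meeting $K$. Take $x$ as in (d) and feasible points $z^i\to x$. By (2.1) there are $y^i\in\mathcal S(p^i)$ with $f^i(y^i)\le f^i(z^i)$. Each cluster point $y$ of $(y^i)$ is feasible and satisfies $f(y)\le f(x)$. So $y\in V$, by (3.1) and (d). Thus $y^i\in V$ for large $i$, and $\mathcal S$ is lsc at $p$. □

**Corollary 3.2** *Let $h\in C[\Omega,\mathbb R^s]$ and $K\in\mathcal K$ satisfy* (c) *and* (d)*, and let Δ be computed from $h$ and $K$. Then*
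$$q(h,K):=\big(h+(\Delta^-+d(\cdot,K))e,\ 0,\ e\big)$$
*is stable, has Pareto solution set $K$, and depends continuously on $(h,K)$.*

*Proof* By (c), $\Delta=0$ on $K$, so the objective is unchanged there. For the new problem $G\equiv-1$ and $\theta=\Delta^++d(\cdot,K)$. Apply Proposition 3.1. □

In particular, $\sigma(x):=q(0,\{x\})$ defines a continuous map $\sigma:\Omega\to\Sigma$ with $\mathcal S(\sigma(x))=\{x\}$.

We shall compare Γ with the closed set
$$Y:=\{(p,K)\in P\times\mathcal K\mid \theta\ge0\text{ on }\Omega,\ \ \theta=0\text{ on }K\}\supset\Gamma.$$

**Proposition 3.3** *There is a retraction $R:P\times\mathcal K\to Y$ that keeps $K$ fixed and changes $f$ only by a scalar function times $e$. If $\Delta=0$ on $K$, it does not change $f$ on $K$.*

*Proof* Put $M:=\max_K\Delta$, $M':=(\max_KG)^+$ and
$$p':=p+[-\min\{\Delta^+,M\},\,-M'].$$
For $y\in K$, the new value $f(y)-\Delta(y)e$ belongs to $f(K)+\mathbb R^s_+$ and is at most $f(y)$. So the set $f(K)+\mathbb R^s_+$ is unchanged. Consequently the functions associated with $(p',K)$ satisfy $\Delta'=0$, $G'\le0$ and $\theta'=0$ on $K$.

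Let $\mu:=(\theta')^-$, which vanishes on $K$, and set $R(p,K):=(p'+[\mu,\mu],K)$. The function θ of this pair is $(\theta')^+$, so $R(p,K)\in Y$. The map $R$ is continuous. On $Y$ we have $M=M'=0$ and $\mu=0$, so $R$ is the identity there. The last assertion is the case $M=0$. □

**Proposition 3.4** *There are maps $D_\lambda:Y\to Y$ for $0\le\lambda\le1$ and $A_\lambda:Y\to Y$ for $0\le\lambda<1$, jointly continuous in λ and $(p,K)$, with the following properties.*

(i) *Both keep $K$ fixed, and $D_0=A_0=\mathrm{id}$.*

(ii) *For $\lambda>0$, every pair in $D_\lambda(Y)$ satisfies* (a) *and* (b).

(iii) *For $\lambda>0$, every pair in $A_\lambda(Y)$ satisfies* (c)*. Moreover, $A_\lambda$ changes $f$ only by a scalar function times $e$.*

*Proof* Put $\nu:=\min\{\Delta^-,\lambda\}$, which vanishes on $K$, and
$$D_\lambda(p,K):=\big(p+[\nu+\lambda d(\cdot,K),\ \nu-\lambda/2],\ K\big).$$
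Let $\lambda>0$. On $K$, the new Δ is zero and the new $G$ is at most $-\lambda/2$. Take $x\notin K$. If $\Delta(x)\ge-\lambda$, the new Δ at $x$ is $\Delta^+(x)+\lambda d(x,K)>0$. Otherwise $G(x)\ge0$, because $\theta\ge0$, and the new $G$ at $x$ is at least $\lambda/2$. This proves (ii).

Next put $L_\lambda z:=z-\frac\lambda s(\sum_jz_j)e$ and
$$A_\lambda(p,K):=R((L_\lambda f,g,b),K).$$
For $0<\lambda<1$, the inverse
$$L_\lambda^{-1}w=w+\frac{\lambda}{s(1-\lambda)}\Big(\sum_jw_j\Big)e$$
maps $\mathbb R^s_+\setminus\{0\}$ into $\operatorname{int}\mathbb R^s_+$. Since $\Delta=0$ on $K$, no $x,y\in K$ satisfy $f(y)<f(x)$. Hence $L_\lambda f$ satisfies (c), and by Proposition 3.3 the retraction does not alter it on $K$. This proves (iii), and (i) is clear. □

## 4 Topology of the set of stable problems

**Theorem 4.1** *Let $s\ge2$ and let Ω be a Peano continuum with more than one point. Then Γ is a homotopy dense $G_\delta$ subset of $Y$.*

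*Proof* By (F1) we may assume that $d$ is geodesic. Closed balls are then connected, and
$$d_H(\bar B(x,\rho),\bar B(x',\rho'))\le d(x,x')+|\rho-\rho'|.\tag{4.1}$$
By (F1) and Proposition 3.3, $Y$ is a complete separable AR. In view of (F3), it suffices to express $Y\setminus\Gamma$ as a countable union of Z-sets.

Let $i$ range over the positive integers, $a$ over a countable dense subset of Ω, and $r$ over the positive rationals. Consider the following sets of pairs $(p,K)\in Y$:

- $Z^1_i$: $\theta(x)=0$ for some $x$ with $d(x,K)\ge1/i$;
- $Z^2_i$: $G\ge0$ on $B(x,1/i)$ for some $x\in K$;
- $Z^3_i$: $f(y)\le f(x)$ and $\|f(x)-f(y)\|\ge1/i$ for some $x,y\in K$;
- $Z^4_{a,r}$: $K$ meets $\bar B(a,r)$, and for each $x\in K\cap B(a,2r)$ there is $y\in K\setminus B(a,2r)$ with $f(y)\le f(x)$.

The four families describe the failure of (a), (b), (c) and (d), respectively. Their union is therefore $Y\setminus\Gamma$.

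The sets in the first three families are closed, by compactness of Ω. To see that $Z^4_{a,r}$ is closed, let $(p^l,K^l)\to(p,K)$ with $(p^l,K^l)\in Z^4_{a,r}$. Then $K$ meets $\bar B(a,r)$. Each $x\in K\cap B(a,2r)$ is a limit of points $x^l\in K^l\cap B(a,2r)$. The corresponding points $y^l$ cluster at some $y\in K\setminus B(a,2r)$ with $f(y)\le f(x)$.

Composing a map $I^k\to Y$ with $D_\lambda$ or $A_\lambda$ for small $\lambda>0$ shows that $Z^1_i$, $Z^2_i$ and $Z^3_i$ are Z-sets. It remains to approximate a continuous map $\Phi(\xi)=(p_\xi,K_\xi)$, $\xi\in I^k$, by maps that miss $Z^4_{a,r}$. Fix $0<\eta<\min\{1,r/3\}$.

*Step 1: changing the sets.* By Lemma 2.4, choose finite sets $F_\xi$, continuous in ξ, with $d_H(F_\xi,K_\xi)<\eta$. Let $\chi:\Omega\to[0,1]$ be continuous, equal to 1 on $\bar B(a,4r/3)$ and to 0 outside $B(a,5r/3)$. Put
$$K'_\xi:=\bigcup_{x\in F_\xi}\bar B(x,\eta\chi(x)).$$
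By (4.1), $K'_\xi$ is continuous in ξ, and $d_H(K'_\xi,K_\xi)<2\eta$. The construction has two further properties:

(α) $K'_\xi\setminus B(a,2r)$ is finite.

(β) If $K'_\xi$ meets $\bar B(a,r)$, then $\bar B(x,\eta)\subset K'_\xi\cap B(a,2r)$ for some $x\in F_\xi$.

Indeed, all balls of positive radius in the union lie in $B(a,2r)$, which gives (α). In (β), some $x\in F_\xi$ has $d(x,a)\le r+\eta$, so $\chi(x)=1$.

*Step 2: changing the objectives.* Let $u_\xi$ be the difference $f_1-f_2$ of the first two objectives of $p_\xi$. The family $(u_\xi)$ is bounded and equicontinuous. So for large $N$ the $N$-Lipschitz functions
$$\tilde u_\xi(x):=\min_{y\in\Omega}\,(u_\xi(y)+Nd(x,y))$$
satisfy $\|\tilde u_\xi-u_\xi\|<\eta$ for all ξ. Put
$$v_\xi:=\tilde u_\xi+\eta\sqrt{d(\cdot,F_\xi)}.$$
If $x\in F_\xi$ and $y\ne x$ is close enough to $x$, then
$$v_\xi(y)-v_\xi(x)\ge\eta\sqrt{d(x,y)}-Nd(x,y)>0.$$
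Since Ω has no isolated points, $v_\xi$ is nonconstant on the connected set $\bar B(x,\eta)$. It therefore takes infinitely many values there. Let $p'_\xi$ be obtained from $p_\xi$ by replacing $f_1$ with $f_2+v_\xi$.

*Step 3: returning to $Y$.* Define the continuous map
$$\Phi_\eta(\xi):=A_\eta\big(R(p'_\xi,K'_\xi)\big).$$
As $\eta\to0$, the pairs $(p'_\xi,K'_\xi)$ converge uniformly to $\Phi(\xi)$. Both $R$ and $A_0$ are the identity on the compact set $\Phi(I^k)$. Hence $\Phi_\eta\to\Phi$ uniformly.

Let $\hat f$ be the objective of $\Phi_\eta(\xi)$. By Propositions 3.3 and 3.4, $\hat f_1-\hat f_2=v_\xi$, and $\hat f$ satisfies (c) on $K'_\xi$. Suppose that $K'_\xi$ meets $\bar B(a,r)$. By (α), (β) and Step 2, some $x'\in K'_\xi\cap B(a,2r)$ satisfies
$$v_\xi(x')\notin v_\xi\big(K'_\xi\setminus B(a,2r)\big).$$
For $y\in K'_\xi\setminus B(a,2r)$ we then have $\hat f(y)\ne\hat f(x')$, and (c) gives $\hat f(y)\not\le\hat f(x')$. Thus $\Phi_\eta(\xi)\notin Z^4_{a,r}$, as required. □

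We can now answer the question of Sect. 1.

**Theorem 4.2** *Let $s\ge2$. The following statements are equivalent:*

(i) *Ω is connected and locally connected;*

(ii) *Σ is an absolute retract;*

(iii) *Σ is connected and locally connected.*

*If $T$ is infinite, they are also equivalent to*

(iv) *Σ is homeomorphic to ℓ².*

*Proof* Assume (i). If Ω is a point, Proposition 3.1 shows that $\Sigma=\{p\mid G<0\}$. This set is open and convex, hence a completely metrizable AR.

Otherwise, let $H$ be the homotopy given by Theorem 4.1. Let $\varphi:X_0\to\Gamma$ be continuous, where $X_0$ is a nonempty closed subset of a metric space $X$. Since $Y$ is an AR, φ extends to $\Phi:X\to Y$. The map
$$\xi\mapsto H\big(\Phi(\xi),\min\{1,\operatorname{dist}(\xi,X_0)\}\big)$$
extends φ and takes values in Γ. Thus Γ is an AR. As a $G_\delta$ subset of $Y$, it is completely metrizable. The same holds for Σ, which proves (ii).

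For $c\in C[T,\mathbb R^m]$, the translation $(f,g,b)\mapsto(f,g+c,b+c)$ leaves $\mathcal S$ invariant. Hence Σ is homeomorphic to $\Sigma'\times C[T,\mathbb R^m]$, where $\Sigma':=\{p\in\Sigma\mid b=0\}$. The set $\Sigma'$ is a closed retract of Σ, so it is a separable, completely metrizable AR. If $T$ is infinite, (F4) gives (iv).

Each of (ii) and (iv) implies (iii). Assume (iii). If $\mathcal N\subset\Sigma$ is connected and contains $\sigma(x)$, then $U:=\bigcup_{p\in\mathcal N}\mathcal S(p)$ is connected. To see this, split $U$ into disjoint relatively open sets $U_1\ni x$ and $U_2$. The set $\{p\in\mathcal N\mid\mathcal S(p)\subset U_1\}$ contains $\sigma(x)$. It is open in $\mathcal N$ by upper semicontinuity and closed by lower semicontinuity. So $U_2=\emptyset$.

Taking $\mathcal N=\Sigma$ shows that Ω is connected. Given an open set $V\ni x$, take a connected neighborhood $\mathcal N$ of $\sigma(x)$ with $U\subset V$. Then $U\supset\sigma^{-1}(\mathcal N)$ is a connected neighborhood of $x$. Hence Ω is locally connected. □

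The scalar case is different.

**Proposition 4.3** *Let $s=1$. Every stable problem has a unique solution, and $\mathcal S:\Sigma\to\Omega$ is a homotopy equivalence.*

*Proof* By (c), $f$ is constant on $\mathcal S(p)$, and then (d) forces $\mathcal S(p)$ to be a singleton. So Γ is contained in $Y_1:=\{(p,K)\in Y\mid K\text{ is a singleton}\}$.

Conditions (c) and (d) are automatic on $Y_1$, so $D_\lambda(Y_1)\subset\Gamma$ for $\lambda>0$. The inclusion $\Gamma\subset Y_1$ is therefore a homotopy equivalence. Finally, $(p,K)\mapsto(\lambda p,K)$ deforms $Y_1$ onto $\{0\}\times\Omega$ without changing $K$. □

The next example shows that a stable path may have to make a detour.

*Example 4.4* Let $\Omega=[0,1]$ and $p_\xi:=(\phi_\xi e,0,e)$, where $\phi_\xi(x):=x(1-x)+\xi x$ and $-1\le\xi\le1$. The problems $p_{\pm1}$ are stable, with solution sets $\{0\}$ and $\{1\}$.

If $\|p-p_\xi\|<1/10$, then $C(p)=\Omega$, and $\mathcal S(p)$ contains no point at which $\phi_\xi\ge\min\phi_\xi+1/4$. Hence $1/2\notin\mathcal S(p)$. Moreover, $\mathcal S(p)\subset[0,1/2)$ if $\xi=1$, and $\mathcal S(p)\subset(1/2,1]$ if $\xi=-1$. No continuous path in $\mathcal K$ behaves in this way. So no stable path stays within $1/10$ of $(p_\xi)$, although Σ is contractible.

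Corollaries 4.5 and 4.6 of [5] verify lower semicontinuity by showing that $f$ is injective on $\mathcal S(p)$. Theorem 4.2 fails for the class of problems with this property.

*Example 4.5* Let $s=2$, and let $\Sigma_{\rm inj}$ consist of the stable problems for which $f$ is injective on $\mathcal S(p)$. For such a problem $f_1$ is injective on $\mathcal S(p)$, by (c). Its unique minimizer on $\mathcal S(p)$ depends continuously on $p$, and so defines a left inverse of $\sigma:\Omega\to\Sigma_{\rm inj}$.

Now let Ω be a circle. The loop σ is not contractible in $\Sigma_{\rm inj}$, but it is contractible in Σ. Every contraction in Σ must pass through a problem having two Pareto solutions with the same objective value.

The extension property also holds in the setting of [21, 22], where only the objective is perturbed.

**Corollary 4.6** *Let $s\ge2$, let Ω be a Peano continuum, and fix the feasible set to be Ω. The objectives at which the Pareto solution map is continuous form an absolute retract.*

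*Proof* Since $C\equiv\Omega$ near $(f,0,e)$, this set can be identified with $\{p\in\Sigma\mid g=0,\ b=e\}$. With $K=\mathcal S(p)$, Proposition 3.1 shows that
$$p\mapsto\big(f+(\Delta^-+G^+)e,\,0,\,e\big)$$
retracts Σ onto it. □

Proposition 4.3 and Example 4.5 provide continuous rules for choosing one solution. On all of Σ such a rule need not exist, even when Ω is a square and $s=2$.

**Corollary 4.7** *If $s\ge2$ and Ω contains a simple closed curve, then $\mathcal S$ has no continuous selection on Σ.*

*Proof* Let Θ be the curve, and let $\Sigma_\Theta$ be the set of stable problems with decision space Θ. Choose a continuous linear extension operator $E:C[\Theta,\mathbb R^s]\to C[\Omega,\mathbb R^s]$ [8]. By Corollary 3.2, $p\mapsto q(Ef,\mathcal S(p))$ maps $\Sigma_\Theta$ continuously into Σ and preserves solution sets.

A continuous selection on Σ would thus give a continuous left inverse of $\sigma:\Theta\to\Sigma_\Theta$. This is impossible, because $\Sigma_\Theta$ is contractible and Θ is not. □

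## 5 Range of the Pareto solution map

A continuous map $u$ on a compact space $K$ is *irreducible* if $u(V)\not\subset u(K\setminus V)$ for every nonempty open $V\subset K$. Equivalently, no proper closed subset of $K$ has image $u(K)$. Such maps are classical; see [3] for the closely related almost one-to-one maps. We claim no novelty for the purely topological construction in part (ii) below.

**Theorem 5.1** *Let $s\ge2$, and call $K\in\mathcal K$ realizable if $K=\mathcal S(p)$ for some $p\in\Sigma$.*

(i) *$K$ is realizable if and only if it admits an irreducible map into $\mathbb R^{s-1}$.*

(ii) *If $s\ge3$, every $K\in\mathcal K$ is realizable.*

(iii) *If $s=2$, an arcwise connected $K\in\mathcal K$ is realizable if and only if it is a point or an arc.*

*Proof* (i) Let $(p,K)\in\Gamma$ and $u:=(f_j-f_s)_{j<s}$. If $u(x)=u(y)$, then $f(x)$ and $f(y)$ are comparable. So (d) and (c) show that $u$ is irreducible on $K$.

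Conversely, extend an irreducible map $u:K\to\mathbb R^{s-1}$ continuously to Ω and put $h:=(u,-\sum_ju_j)$. Then $h(y)\le h(x)$ holds only when $u(y)=u(x)$. Thus $h$ satisfies (c) and (d), and $q(h,K)$ realizes $K$.

(ii) It suffices to find an irreducible map $K\to\mathbb R^2$. Let $\mathcal G\subset C[K,\mathbb R^2]$ consist of the maps whose image lies in a finite union of closed segments. For a nonempty open $V\subset K$, the set
$$O_V:=\{u\in\operatorname{cl}\mathcal G\mid u(V)\not\subset u(K\setminus V)\}$$
is open in $\operatorname{cl}\mathcal G$. We show that it is dense.

Take $u\in\mathcal G$ with image in a finite union of segments Λ, and fix $x_0\in V$. Put $z:=u(x_0)$. Choose a disc $U$ with center $z$ and arbitrarily small radius ε such that $\Lambda\cap U$ is star-shaped about $z$. Choose $w$ with $z+w\in U\setminus\Lambda$, and $\tau>0$ such that $W:=K\cap B(x_0,\tau)$ satisfies $W\subset V$ and $u(W)\subset U$. With $\rho:=\min\{1,d(\cdot,x_0)/\tau\}$, define
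$$u':=z+(2\rho-1)^+(u-z)+(1-2\rho)^+w.$$
Then $u'=u$ outside $W$, and $\|u'-u\|\le2\varepsilon$. The image of $u'$ lies in $\Lambda\cup[z,z+w]$, so $u'\in\mathcal G$. Also $u'(x_0)=z+w\notin\Lambda$, whereas $u'(K\setminus V)\subset\Lambda$. Hence $u'\in O_V$.

By Baire's theorem, some map belongs to $O_V$ for all $V$ in a countable base of $K$. This map is irreducible.

(iii) Points and arcs embed in ℝ, so they are realizable. Conversely, let $u:K\to\mathbb R$ be irreducible. Let $J\subset K$ be an arc, or a point, containing a minimizer and a maximizer of $u$. Then $u(J)=u(K)$, and so $J=K$. □

If $f$ is injective on $\mathcal S(p)$, the map $u$ in the proof of (i) embeds $\mathcal S(p)$ in $\mathbb R^{s-1}$. This agrees with the dimension $s-1$ familiar from generic smooth problems [13]. Stability alone imposes no such bound. By (ii), cubes of every dimension, and even the Hilbert cube, occur as solution sets of stable problems with three objectives.

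For convex bodies we obtain three sharp thresholds.

**Corollary 5.2** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a compact convex set with nonempty interior. The map $\mathcal S:\Sigma\to\mathcal K$*

(i) *has dense range if and only if $s\ge2$;*

(ii) *is onto if and only if $s\ge3$;*

(iii) *has a continuous right inverse if and only if $s\ge n+1$.*

*Proof* For $s=1$ the range consists of singletons, so all three properties fail. Let $s\ge2$. Since $(0,K)\in Y$ for every $K\in\mathcal K$, Theorem 4.1 gives (i). As Ω is not an arc, (ii) follows from Theorem 5.1.

If $s\ge n+1$, let $u:\Omega\to\mathbb R^{s-1}$ be an embedding and $h:=(u,-\sum_ju_j)$. Then $K\mapsto q(h,K)$ is a continuous right inverse.

Conversely, suppose that a continuous right inverse exists. After an affine change of variables, Ω contains the unit sphere $S^{n-1}$. For $\omega\in S^{n-1}$, let $f^\omega$ be the objective assigned to the set $\{\omega,-\omega\}$, and put $u^\omega:=(f^\omega_j-f^\omega_s)_{j<s}$. Since $u^{-\omega}=u^\omega$, the continuous map
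$$\omega\mapsto u^\omega(\omega)-u^\omega(-\omega)\in\mathbb R^{s-1}$$
is odd. It has no zero, because $u^\omega$ is irreducible on $\{\omega,-\omega\}$. The Borsuk–Ulam theorem gives $s-1\ge n$. □
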